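# Global Convergence of EM for Naive Bayes from Positive and Unlabeled Data, with Two Attributes or Rare Positives

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Positive and unlabeled data identify a Naive Bayes model with two relevant attributes. We ask whether EM finds this model without a good initialization. We study population EM with the positive class held fixed and the class prior unknown, for class distributions with full support. We prove convergence to the true model from every interior initial model in two settings. The first is two attributes and any prior. The second is any number m of attributes and rare positives. There it suffices that the prior lie below a known bound, imposed in EM, of at most 1/(m+1). If the likelihood ratios of single attributes are bounded, a small bound independent of m suffices. No separation, symmetry or genericity is assumed. In contrast, EM can be trapped if it re-estimates the positive class, however large the proportion of labeled positives. The case of three or more attributes with an arbitrary prior remains open.*

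RÉSUMÉ. *Nous étudions l'algorithme EM, en population et à classe positive fixée, pour les modèles naïfs de Bayes de support plein ayant au moins deux attributs pertinents. Il converge vers le vrai modèle depuis toute initialisation intérieure s'il y a deux attributs, ou si les exemples positifs sont assez rares. Il peut être piégé si la classe positive est réestimée.*

KEYWORDS: *Positive and unlabeled data, Naive Bayes classifier, EM, Global convergence*

MOTS-CLÉS : *données positives et non étiquetées, classifieur naïf de Bayes, EM, convergence globale.*

## 1. Introduction

This paper deals with maximum likelihood learning when only one of two classes has labeled examples. Let $X$ be described by $m$ symbolic attributes. Positive examples follow $p=P(x|1)$, and unlabeled examples follow

$$P=\alpha p+(1-\alpha)\pi. \qquad [1]$$

The prior $\alpha=P(y=1)$ and the negative distribution $\pi=P(x|0)$ are unknown.

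In (Magnan, 2006), it was shown that $P$ and $p$ determine $\alpha$ under the Naive Bayes assumption, provided two attributes are relevant. That paper gives a moment estimator, and an EM algorithm adapted from (Nigam *et al.*, 2000). In its experiments, EM is clearly the more accurate, and it does about as well as when negative examples are supplied. However, it needs many runs when started at random. Identifiability says that the true model is the only global maximum of the likelihood. It does not say whether other stationary points exist.

We show that this depends on how the positive examples are used. If they are treated as additional data, and both classes are re-estimated, no proportion of them removes the spurious local maxima for all models (Theorem 3). Suppose instead that they are used to fix $p$. Then population EM converges to the true model from every interior start in each of the following cases:

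– there are two attributes, with any finite domains, and the prior is arbitrary (Theorem 1);

– the prior is below a bound $\bar a\le 1/(m+1)$, which is imposed in the algorithm (Theorem 2a);

– the likelihood ratio of each attribute varies by a factor at most $K$, and the imposed bound satisfies $\bar a\le c(K)$, a constant independent of $m$ and of the domain sizes (Theorem 2b);

– no bound is imposed, and the prior is below a threshold depending on $p$ and $\pi$ (Theorem 2c).

The only other assumptions are full support and two relevant attributes. The classes may be arbitrarily close, and a few attributes may carry all the information. The first case also covers any two conditionally independent finite views, with arbitrary dependence inside each view.

Convergence of EM from a good initialization is studied in (Balakrishnan *et al.*, 2017). Global results mostly concern Gaussian models (Xu *et al.*, 2016, Daskalakis *et al.*, 2017, Dagan *et al.*, 2022, arXiv:2612.34252). Even there, three components can produce bad local maxima (Jin *et al.*, 2016). For symbolic attributes, (Daskalakis *et al.*, 2018) treat a symmetric binary model. In (Zhang *et al.*, 2019), the authors analyze the escape of EM from regions where one of two Bernoulli components has vanishing weight. We know of no earlier proof of convergence from every interior start for Naive Bayes with general attribute distributions and an unknown prior.

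EM is a standard method for positive and unlabeled data (Ward *et al.*, 2009). The recent work of (Li *et al.*, 2026) proves identifiability for a wider model, and its guarantee for EM is that the likelihood does not decrease. In (Hirose *et al.*, 2026), conditional independence is exploited through moments.

Our proofs rest on one sign rule. When the negative distribution is stationary, the derivative of the likelihood with respect to the prior points towards the truth. We reduce this rule to an inequality for products of independent variables, which we prove by counting sign changes. Such counting comes from total positivity (Karlin, 1968), and was applied to one-dimensional mixtures in (Lindsay *et al.*, 1993). To pass to many attributes, we differentiate along an exponential tilt, as in Herbst's argument (Ledoux, 2001).

Section 2 defines the algorithm. Section 3 contains the part of the analysis that holds for all models. Section 4 proves global convergence, and Section 5 constructs the traps.

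## 2. Preliminaries

Section 2.1 fixes the notation and Section 2.2 describes the algorithm. Section 2.3 states the classical results that we use.

### 2.1. *Naive Bayes models*

Let $X=\prod_{i=1}^m X^i$ be finite. We suppose throughout that $0<\alpha<1$, and that $p=\prod p_i$ and $\pi=\prod\pi_i$ are positive everywhere. Attribute $i$ is *relevant* if $f_i=\pi_i/p_i$ is not constant. We suppose that at least two attributes are relevant.

A *model* is a pair $(a,q)$, where $q=\prod q_i$ is a product distribution and $0\le a\le\bar a$. The bound $\bar a\in(\alpha,1]$ is given, and $\bar a=1$ means that there is no constraint. We write

$$Q=ap+(1-a)q,\qquad r=P/Q,\qquad g_i=q_i/p_i .$$

The symbol $E$ without a subscript denotes expectation under $q$. Let $\kappa=Er$ and $\lambda=E_p\,r$, so that

$$a\lambda+(1-a)\kappa=1. \qquad [2]$$

For $v\in X^i$, let $r_i(v)$ be the mean of $r$ when $x^i=v$ and the other attributes follow $q$. Then $\sum_v q_i(v)r_i(v)=\kappa$.

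### 2.2. *EM with a fixed positive class*

The population log-likelihood is $L(a,q)=\sum_xP(x)\log Q(x)$. The EM method (Dempster *et al.*, 1977) takes the following form.

**Algorithm 1** EM + NB, fixed positive class

**Require:** $P$, $p$, $\bar a$

1) Choose any $a\in(0,\bar a)$ and any positive product distribution $q$.

2) Compute $a^+=\min(\bar a,a\lambda)$ and $q_i^+(v)=q_i(v)\,r_i(v)/\kappa$.

3) Replace $(a,q)$ by $(a^+,q^+)$ and return to step 2.

**Ensure:** the limit of the models

A model with $a<1$ and $Q>0$ is *stationary* if it satisfies the first order conditions for a maximum:

$$r_i(v)\le\kappa\ \text{ for all } i,v,\qquad \lambda\ge\kappa\ \text{ if } a>0,\qquad \lambda\le\kappa\ \text{ if } a<\bar a. \qquad [3]$$

Then $r_i(v)=\kappa$ whenever $q_i(v)>0$.

### 2.3. *Three classical results*

A *product function* is a function $H(x)=\prod_iH_i(x^i)$ with positive factors.

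**Fact 1** (Birch, 1963, Barndorff-Nielsen, 1978). *Let $M$ be a positive function on a finite product set. Map each product function $H$ to the family of one-attribute marginals of $MH$. This map is an analytic diffeomorphism onto the convex set of all families of marginals of positive functions.*

**Fact 2** (Sinkhorn, 1967). *With two attributes, fix a family in this set. Rescale $H_1$ and $H_2$ alternately to match the corresponding marginal. Then $H_1H_2$ converges to the solution.*

**Fact 3** (Łojasiewicz, 1965). *If $\Phi$ is real analytic near $\xi_0$, there are $C$ and $\nu<1$ such that $|\Phi-\Phi(\xi_0)|^\nu\le C\|\nabla\Phi\|$ near $\xi_0$.*

We also use Chebyshev's inequality: two similarly ordered functions have nonnegative covariance.

## 3. Stationary models in the general case

Section 3.1 shows that EM always converges to a stationary model. Section 3.2 reduces uniqueness of this model to one inequality. Section 3.3 gives a sufficient condition for the inequality.

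### 3.1. *Convergence to a stationary model*

**Lemma 1.** *(i) At a stationary model, $f_i(v)>f_i(v')$ and $g_i(v')>0$ imply $g_i(v)>g_i(v')$.*

*(ii) Every stationary model has $1-a\ge c_0$, where $c_0\in(0,1)$ depends only on $p$, $\pi$ and $\max(\alpha,1/2)$.*

*(iii) Along each run of Algorithm 1, $1-a$ is bounded away from zero.*

*Proof.* We have

$$r=\frac{\alpha+(1-\alpha)\prod_j f_j}{a+(1-a)\prod_j g_j}.$$

There is $\gamma>1$, depending only on $p$, $\pi$ and $\max(\alpha,1/2)$, with the following property. Whenever $f_i(v)>f_i(v')$, changing $x^i$ from $v'$ to $v$ multiplies the numerator by at least $\gamma$. If $g_i(v')>0$, the same change multiplies the denominator by at most $\max(1,g_i(v)/g_i(v'))$. Hence

$$r_i(v)\ge\frac{\gamma\, r_i(v')}{\max(1,\,g_i(v)/g_i(v'))}.$$

At a stationary model this forces

$$g_i(v)\ge\gamma\, g_i(v')\quad\text{whenever } f_i(v)>f_i(v'), \qquad [4]$$

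which proves (i). Along a run it gives $g_i^+(v)/g_i^+(v')\ge\gamma\min(1,g_i(v)/g_i(v'))$, so [4] holds from some step on.

On the compact set defined by [4], $Ef_i=1+\mathrm{Cov}_p(f_i,g_i)\ge1$, strictly for relevant $i$. So $\prod_i Ef_i\ge1+c$ on this set, for some $c>0$, and

$$\kappa\ge\frac{1+(1-\alpha)c}{1+(1-a)/\min p}.$$

Thus $\kappa>1$ when $1-a<(1-\alpha)c\min p$. A stationary model with $a>0$ has $\kappa\le1$ by [2] and [3], which proves (ii). Finally, $1-a^+\ge(1-a)\kappa$ and $\kappa\ge\min P$ at every step, which proves (iii). □

**Lemma 2.** *Every run of Algorithm 1 converges to a stationary model.*

*Proof.* We use the method of (Absil *et al.*, 2005). Constants may depend on the run. Since $L$ does not decrease, $Q$ is bounded below, so $r$ is bounded above and below. The usual EM inequality bounds the increase $\Delta$ of $L$ in one step:

$$\Delta\ge\int_a^{a^+}\frac{a\lambda-u}{u(1-u)}\,du+(1-a)\kappa\sum_i KL(q_i^+\|q_i).$$

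Relative entropy dominates squared Hellinger distance. So, by Lemma 1(iii), the second term is at least $c\sum_{i,v}q_i(v)(r_i(v)-\kappa)^2$.

The point $a^+$ lies between $a$ and $a\lambda$, and $a\lambda-a=a(1-a)(\lambda-\kappa)$ by [2]. The integral is therefore at least

$$\frac{|a^+-a|\,|a\lambda-a|}{2a\max(1,\lambda)}\ge c\,|a^+-a|\,|\lambda-\kappa|.$$

Moreover, $|a^+-a|$ equals $a(1-a)|\lambda-\kappa|$ or $\bar a-a$. It follows that the step has length at most $C\sqrt\Delta$, and that $\Delta\ge c\,\Gamma^2$, where

$$\Gamma^2=a(\bar a-a)(\lambda-\kappa)^2+\sum_{i,v}q_i(v)(r_i(v)-\kappa)^2 .$$

Write $a=\bar a\sin^2\xi_0$ and $q_i(v)=\xi_i(v)^2/\|\xi_i\|^2$. In these coordinates $L$ is analytic wherever $Q>0$. Its gradient has norm at most $2\Gamma$ when all $\|\xi_i\|=1$.

Let $e$ be the difference between the limiting and current values of $L$. If $e=0$, the run has stopped moving. Otherwise, Fact 3 and compactness of the set of limit points give $e^\nu\le C\Gamma$ at all late steps. Then

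$$\sqrt\Delta\le C\Delta/e^\nu\le C'\big(e^{1-\nu}-(e-\Delta)^{1-\nu}\big).$$

The step lengths are thus summable, and the run converges.

Each $q_i(v)$ stays positive and is multiplied by $r_i(v)/\kappa$. The limit of this factor cannot exceed 1. The same reasoning applied to $a$, together with [2], gives the other two conditions in [3]. □

### 3.2. *Reduction to an inequality*

Let $q$ be a positive product distribution on a finite product set $S$. Let $B,H$ be product functions on $S$, and let $A\ge0$. Put

$$w=\frac1{1+B},\qquad k=1-w,\qquad \delta=1-A .$$

We call $(q,B,H,A)$ a *balanced system* if

$$E[\,w(H-A)\mid x^i\,]=\delta\quad\text{for every } i. \qquad [5]$$

This prescribes the marginals of $qwH$ to be those of $q(\delta+Aw)$. By Fact 1, $H$ is determined by $(q,B,A)$, and $H=1$ when $A=1$.

For $A\ne1$, let $\rho=w(H-A)/\delta$. Then $E[\rho|x^i]=1$, and

$$D:=E[\rho B]=(EH-1)/\delta .$$

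The inequality that we need is

$$D\le EB,\quad\text{strictly if at least two } B_i \text{ are nonconstant.} \qquad [6]$$

If at most one $B_i$ is nonconstant, then $D=EB$ because $E[\rho|x^i]=1$.

**Lemma 3.** *Let $(a,q)$ be stationary, and let $S$ be the support of $q$. Then $a>0$. With $\beta=a/(1-a)$, the formulas*

$$B=\frac{\beta p}{q},\qquad H=\frac{(1-\alpha)\pi}{\kappa(1-a)q},\qquad A=\frac{\alpha}{\kappa a}$$

*define a balanced system on $S$ with $EB\le\beta$. Moreover,*

$$\lambda-\kappa=\frac\kappa\beta\,(EH-1-\delta EB)+R,\qquad R=\sum_{x\notin S}p(x)(r(x)-\kappa). \qquad [7]$$

*If $S\ne X$, then $A<1$ and $R<0$.*

*Proof.* Suppose that $a=0$. Then $\kappa=1$, and $q_i$ is the marginal $P_i$ of $P$. Hence $\lambda=\alpha\prod u_i+(1-\alpha)\prod u_i'$, where $u_i=\sum p_i^2/P_i$ and $u'_i=\sum p_i\pi_i/P_i$. We have $\alpha u_i+(1-\alpha)u_i'=1$ and $u_i\ge1\ge u_i'>0$, with strict inequalities for relevant $i$. Chebyshev's inequality on two points gives $\lambda>1$, which contradicts [3].

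So $a>0$. On $S$ we have $r/\kappa=A+w(H-A)$, which gives [5]. Since $p=qB/\beta$ on $S$,

$$\sum_{x\in S}p\,(r-\kappa)=\frac\kappa\beta E\big[k(H-A)-\delta B\big]=\frac\kappa\beta(EH-1-\delta EB).$$

This is [7].

Now let $q_i(v)=0$. Condition [3] reads

$$\alpha+(1-\alpha)f_i(v)\prod_{j\ne i}Ef_j\le\kappa a,$$

so $A<1$. Number the attributes so that $q_1$ has a zero. Partition $X\setminus S$ by the first index $i$ with $q_i(x^i)=0$, and by the value $x^i$.

Conditionally on a cell, the other attributes are independent under $p$. They follow $p_j(\cdot\mid g_j>0)$ for $j<i$, and $p_j$ for $j>i$. By [4] and Chebyshev's inequality, the mean of $f_j$ under either law is at most $Ef_j$. So the $p$-mean of $r$ on each cell is at most $\kappa$. For $i=1$ the inequality is strict, since some $j>1$ is relevant. □

**Property 1.** *Suppose that, at every stationary model with $A\neq1$, inequality [6] holds, and that $D>0$ as well if $\bar a<1$. Then $(\alpha,\pi)$ is the only stationary model, and every run of Algorithm 1 converges to it.*

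*Proof.* At a stationary model, $a>0$, so $\lambda\ge\kappa$ and $\kappa\le1$. If $S=X$, two of the $B_i$ are nonconstant by Lemma 1(i). For $A\ne1$, the first term of [7] is $\kappa\delta(D-EB)/\beta$.

If $A<1$, both terms of [7] are nonpositive and one is negative. This contradicts $\lambda\ge\kappa$.

If $A>1$, then $S=X$, and [7] gives $\lambda>\kappa$. So $a=\bar a<1$. Then $EH=(1-\alpha)/(\kappa(1-\bar a))>1$, which contradicts $D>0$.

Therefore $A=1$, $S=X$ and $H=1$. This means that $q=\pi$, $\kappa a=\alpha$ and $\kappa(1-a)=1-\alpha$, so $a=\alpha$. Lemma 2 gives the convergence. □

### 3.3. *A sufficient condition*

Fix a balanced system with $A\ne1$, and an attribute $i$. Let

$$s_i=\log B_i,\qquad s=\sum_{j\ne i}s_j,\qquad \bar H=\prod_{j\ne i}\frac{H_j}{EH_j},\qquad \zeta=\frac{\bar H-A}{\delta}.$$

Thus $E\bar H=E\zeta=1$. Let $I_i=[\min s_i,\max s_i]$. We interpolate between the values of attribute $i$ by replacing $s_i$ with a real parameter $t\in I_i$. Put $w_t=1/(1+e^{t+s})$, $k_t=1-w_t$, and

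$$z(t)=\frac{E[k_t\zeta]}{E[w_t\bar H]},\qquad \eta(t)=1+\delta z(t)=\frac{\delta+A\,Ew_t}{E[w_t\bar H]}, \qquad [8]$$

$$\rho_t=w_t\,(z\bar H+\zeta)=w_t\,(\eta\bar H-A)/\delta. \qquad [9]$$

We have $E\rho_t=1$ for all $t$, and $\partial_t\rho_t=-k_t\rho_t+z'w_t\bar H$. Hence

$$z'(t)=E[k_t\rho_t]\,/\,E[w_t\bar H]. \qquad [10]$$

At $t=s_i(v)$, equation [5] says that

$$H_i(v)/EH_i=\eta(t)/EH, \qquad [11]$$

and $\rho_t$ is then the restriction of $\rho$ to $x^i=v$. The numerator of $\eta$ is nonincreasing in $t$ and positive at $\max s_i$. So $\eta>0$ on $I_i$.

Call $\chi$ a *test function* if $\chi(s)=\psi(s)$ or $\chi(s)=\psi(s)(s-c)^2$, where $c$ is real, $\psi>0$ and $|(\log\psi)'|\le2$. Both $k_t$ and $w_tk_t$ are test functions, and so is $w_t$.

**Lemma 4.** *Suppose that $E[\chi(s)\zeta]>0$ for every attribute $i$ and every test function with $E\chi(s)>0$. Then $z>0$, $D>0$, and [6] holds.*

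*Proof.* The choice $\chi=k_t$ gives $z>0$. Averaging [11] gives $D=Ez(s_i)>0$. By [9], the choice $\chi=w_tk_t$ gives $E[k_t\rho_t]>0$.

To prove [6], we may suppose that two $B_j$ are nonconstant. Then $s$ is nonconstant for every $i$. Fix $\theta\in(0,1]$ and $i$. Choose $c$ so that $W=e^{\theta(s-c)}$ has mean 1, and let $\varphi(t)=E[W\rho_t]$. We claim that

$$\varphi(t)=1\ \Longrightarrow\ \varphi'(t)<0. \qquad [12]$$

By [10],

$$\varphi'=-E[Wk_t\rho_t]+E[k_t\rho_t]\,\frac{E[Ww_t\bar H]}{E[w_t\bar H]}.$$

Suppose that $\varphi(t)=1$. Since $W$ increases with $s$ and $w_t$ decreases, [9] gives

$$\eta\,E[Ww_t\bar H]=\delta+A\,E[Ww_t]\le\delta+A\,Ew_t=\eta\,E[w_t\bar H].$$

Let $k^c$ be the value of $k_t$ at $s=c$. Using $E[(W-1)\rho_t]=0$, we obtain

$$\varphi'\le-E[(W-1)(k_t-k^c)\rho_t]=-E[\chi(s)\,(z\bar H+\zeta)],$$

where

$$\chi(s)=k^c\,w_t^2\,(e^{\theta(s-c)}-1)(e^{s-c}-1).$$

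The logarithmic derivative of $(e^u-1)/u$ lies in $(0,1)$, and that of $w_t^2$ lies in $(-2,0)$. So $\chi$ is a test function, and [12] follows.

By [12], there is $t_i\in I_i$ such that $(\varphi(t)-1)(t-t_i)<0$ for all other $t\in I_i$. Conditioning on $x^i$, we get

$$E[(\rho-1)B^\theta(s_i-t_i)]\le0,$$

strictly if $s_i$ is nonconstant.

Let $G(\theta)=E[(\rho-1)B^\theta]$. Summing over $i$ gives

$$G'(\theta)<G(\theta)\sum_it_i\le C\,|G(\theta)|\qquad(0<\theta\le1),$$

where $C=\sum_i\max|s_i|$. Since $G(0)=0$, Gronwall's inequality gives $G\le0$ on $[0,1]$. If $G(1)$ were zero, then $G'(1)<0$, and $G$ would be positive just below 1. So $G(1)=D-EB<0$. □

The hypothesis of Lemma 4 always holds when $A=0$, since then $\zeta=\bar H>0$. This gives a bound for all stationary models.

**Property 2.** *Every stationary model has $\kappa\ge1-\alpha$.*

*Proof.* Let $\mu=qwH/E[wH]$. By [5], its marginal $\mu_i$ is proportional to $q_i\,(1-A\,E[k|x^i])$. The last factor is nonincreasing in $B_i$, so $E_\mu B_i\le EB_i$.

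Put $\tilde q=\prod\mu_i$. The system $(\tilde q,B,\mu/(w\tilde q),0)$ is balanced, so Lemma 4 gives $E_\mu B\le E_{\tilde q}B\le EB$. Since $E[wH]=1-A\,Ek\le1$,

$$EH=E[wH]\,(1+E_\mu B)\le1+EB .$$

This says that $(1-\alpha)\pi(S)\le\kappa Q(S)$. Also, $R\le0$ says that $P(X\setminus S)\le\kappa Q(X\setminus S)$. Adding the two inequalities gives $1-\alpha\le\kappa$. □

## 4. Global convergence

Section 4.1 treats two attributes and Section 4.2 treats rare positives. Section 4.3 transfers the results to large samples.

### 4.1. *Two attributes*

**Theorem 1.** *Let $p,\pi$ be positive product distributions on two attributes, both relevant. Let $\alpha\in(0,1)$ and $\bar a=1$. Then $(\alpha,\pi)$ is the only stationary model, and every run of Algorithm 1 converges to it.*

*Proof.* By Property 1, it suffices to prove [6] for a balanced system with $A>0$, $A\ne1$, and $B_1,B_2$ nonconstant. We use the notation of Section 3.3 with $i=1$, and write $k_t(b)=e^tb/(1+e^tb)$.

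*Step 1: $H_2/\delta$ is a nondecreasing function of $B_2$.* Run the iteration of Fact 2 from a constant $H_2$. Given the current $H_2$, the next $H_1$ is a positive multiple of $\eta(s_1)$. Formulas [8]–[10] and the positivity of $\eta$ remain valid for this $H_2$.

Suppose that the current $H_2/\delta$ is nondecreasing in $B_2$. By [9], so is $\rho_t/w_t$. Hence there is $b>0$ with $\rho_t\cdot(B_2-b)\ge0$, and

$$E[k_t\rho_t]\ge k_t(b)\,E\rho_t>0 .$$

By [10], $z$ is increasing, so the next $H_1/\delta$ is increasing in $B_1$. The same argument applies with the attributes exchanged. Monotonicity is therefore kept at every step, and it passes to the limit.

*Step 2: one sign change.* Let $\varphi(t)=E[\rho_tB_2]/EB_2$. Since $e^tB_2w_t=k_t$, formulas [8] and [9] give $\varphi(t)=z(t)/(e^tEB_2)$. So $\varphi(t)-1$ has the sign of

$$E[k_t\zeta]-e^tEB_2\,E[w_t\bar H]=E[k_t\,\Xi],\qquad \Xi=\frac{\bar H\,(1-\delta\,EB_2/B_2)-A}{\delta}.$$

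If $\delta<0$, Step 1 shows that $\Xi$ is strictly increasing in $B_2$. If $\delta>0$, then $\Xi$ is negative for $B_2\le\delta EB_2$ and strictly increasing beyond that point. In both cases there is $b_0>0$ such that $\Xi\cdot(B_2-b_0)>0$ whenever $B_2\ne b_0$.

The ratio $k_t(b)/k_t(b_0)$ is strictly decreasing in $t$ for $b>b_0$, and strictly increasing for $b<b_0$. So $E[k_t\Xi]/k_t(b_0)$ is strictly decreasing. Hence there is $t_1\in I_1$ with $(\varphi(t)-1)(t-t_1)<0$ for all other $t\in I_1$.

*Step 3.* Since $E[\rho|x^2]=1$, we have $E\varphi(s_1)=1$. Therefore

$$D-EB=EB_2\cdot E\big[(\varphi(s_1)-1)(B_1-e^{t_1})\big]<0. \qquad □$$

### 4.2. *Any number of attributes and rare positives*

We will verify the hypothesis of Lemma 4 by varying $A$ continuously. For the bound independent of $m$, we need to know how much a test function can change the mean of a product.

**Lemma 5.** *Let $s=\sum s_j$ be a sum of independent variables, each taking finitely many values in an interval of length $\Lambda$, and let $\sigma^2=\mathrm{Var}\,s$. Let $h=\sum h_j(s_j)$, where each $h_j$ is $\varepsilon$-Lipschitz and $\varepsilon\le1$. Then, for every test function with $E\chi(s)>0$,*

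$$\left|\log\frac{E[\chi e^h]}{E\chi\;Ee^h}\right|\le C_1\,\varepsilon\,(1+\sigma^2),$$

*where $C_1$ depends only on $\Lambda$.*

*Proof.* All constants depend only on $\Lambda$. The logarithm equals $\int_0^1\mathrm{Cov}_u(\chi,h)/E_u\chi\,du$, where $E_u$ is the law tilted by $e^{uh}$. This law is a product, and it changes each $\mathrm{Var}\,s_j$ by a bounded factor. So it suffices to prove

$$|\mathrm{Cov}(\chi,h)|\le C\varepsilon(1+\sigma^2)E\chi$$

for every product law.

Let $\Omega=\psi$ for the first kind of test function, and $\Omega=\psi+\chi$ for the second. Then $|\chi'|\le C\Omega$, and $\log\Omega$ is 3-Lipschitz. Write $\mathrm{Cov}(\chi,h_j)$ as half the expected product of the increments of $\chi$ and $h_j$ when $s_j$ is resampled. Changing $s_j$ changes $\Omega$ by a bounded factor, so

$$|\mathrm{Cov}(\chi,h_j)|\le C\varepsilon\,\mathrm{Var}(s_j)\,E\Omega .$$

Summing over $j$ settles the first kind. For the second kind, it remains to show that $\min(1,\sigma^2)\,E\psi\le C\,E\chi$.

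Choose a set of indices whose total variance $V$ lies in $[\min(1,\sigma^2),\,1+\Lambda^2]$. Let $U$ be the centered sum over this set, and condition on the other variables. Then $\psi(s)/\psi(s-U)$ lies between $e^{-2|U|}$ and $e^{2|U|}$.

The tilts of $U$ by $e^{\pm2U}$ have bounded normalizing constants, and their means and variances are $O(V)$. Hence $Ee^{2|U|}\le C$, and for every real $c'$,

$$E[(U-c')^2e^{2|U|}]\le C(V+c'^2).$$

Since $E(U-c')^2=V+c'^2$, the Cauchy–Schwarz inequality gives $E[(U-c')^2e^{-2|U|}]\ge V/C$. Thus $V\,E\psi\le C\,E\chi$ conditionally, and so unconditionally. □

**Theorem 2.** *Let $p,\pi$ be positive product distributions on $m$ attributes, at least two of them relevant, and let $0<\alpha<\bar a$. Suppose that one of the following holds:*

*(a) $\bar a\le1/(m+1)$;*

*(b) $f_i(v)\le Kf_i(v')$ for all $i,v,v'$, and $\bar a\le c(K)$, where $c(K)>0$ is a constant depending only on $K$;*

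*(c) $\bar a=1$ and $\alpha<\alpha_0$, where $\alpha_0>0$ is a constant depending only on $p$ and $\pi$.*

*Then $(\alpha,\pi)$ is the only stationary model, and every run of Algorithm 1 converges to it.*

*Proof.* Take a stationary model whose balanced system has parameter $A^*\ne1$. By Property 1, it suffices to verify the hypothesis of Lemma 4.

Keep $q$ and $B$ fixed. The marginals prescribed by [5] are affine in $A$. They come from a positive function for $0\le A\le1$ and for $A=A^*$. By Fact 1, [5] has a unique solution $H$ for every $A\in[0,\max(1,A^*)]$, and this solution is analytic in $A$. Since $H=1$ at $A=1$, each $\zeta$ extends continuously to $A=1$.

**Cases (a) and (c).** Let $\zeta_{\min}(A)$ be the minimum of $\zeta$ over all attributes and all points. Then $\zeta_{\min}(0)>0$. We show that it stays positive on $[0,A^*]$. Put

$$\alpha'=aA^*=\alpha/\kappa,\qquad \vartheta(u)=u(1-u)^{m-1},\qquad \omega(\delta)=\frac{(1+\delta\beta)^{1-m}-1+\delta}{\delta}.$$

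For $\delta^*=1-A^*$ we have $1+\delta^*\beta=(1-\alpha')/(1-a)$, and therefore

$$\omega(\delta^*)=\frac{\vartheta(a)-\vartheta(\alpha')}{(1-\alpha')^{m-1}(a-\alpha')}. \qquad [13]$$

The function $\vartheta$ increases on $[0,1/m]$ and decreases on $[1/m,1]$.

In case (a), $a<1/m$, and Property 2 gives $\alpha'\le\alpha/(1-\alpha)<1/m$. So [13] is positive.

In case (c), $\kappa=1$ and $\alpha'=\alpha$. Take $\alpha_0=\vartheta(1-c_0)<1/m$, with the constant $c_0$ given by Lemma 1 for $\alpha\le1/2$. If $a\le1/m$, then [13] is positive as before. If $a>1/m$, then $\vartheta(a)\ge\alpha_0>\alpha>\vartheta(\alpha)$, and [13] is again positive.

The numerator of $\omega$ is convex and vanishes at 0, so $\omega$ is nondecreasing. Hence $\omega(\delta)\ge\omega(\delta^*)>0$ for all $A\in[0,A^*]$.

Now let $A\in[0,A^*]$, $A\ne1$, and suppose that $\zeta_{\min}(A)>0$. Lemma 4 gives $z>0$ and $D\le\beta$. By [11],

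$$H_j/EH_j=(1+\delta z)/(1+\delta D).$$

This is at least $1/(1+\delta\beta)$ if $\delta>0$, and at most $1/(1+\delta\beta)$ if $\delta<0$. Multiplying $m-1$ such bounds gives, in both cases,

$$\zeta_{\min}(A)\ge\omega(\delta)\ge\omega(\delta^*).$$

So the continuous function $\zeta_{\min}$ starts positive and takes no value in $(0,\omega(\delta^*))$, except possibly at the single point $A=1$. By the intermediate value theorem, $\zeta_{\min}(A^*)>0$. The hypothesis of Lemma 4 follows.

**Case (b).** Constants now depend only on $K$, and $\bar a\le1/4$ is taken small enough.

*Step 1: the model has bounded likelihood ratios.* Let $v'$ maximize $g_i$, and put $\gamma_v=g_i(v)/g_i(v')$. Changing $x^i$ from $v'$ to $v$ multiplies $P/p$ by at least $1/K$. It multiplies $Q/p$ by $k+w\gamma_v$, where $k$ and $w$ are evaluated at $v'$. By [3] and Jensen's inequality,

$$\kappa\ge r_i(v)\ge\frac{\kappa}{K(k'+\gamma_v)},\qquad\text{where } k'=E[rk\mid x^i=v']/\kappa .$$

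The same comparison gives $r(v',\cdot)\le K\,r(v,\cdot)$, and clearly $k(v',\cdot)\le k(v,\cdot)$. So $k'\le K\,E[rk]/\kappa\le K\beta\lambda/\kappa$. By [2] and Property 2, $a\lambda\le a+\alpha$, and thus $k'\le4K\bar a$.

For $\bar a\le1/(8K^2)$ we get $\gamma_v\ge1/(2K)$. Hence $S=X$, and each $I_i$ has length at most $\Lambda=\log 2K$.

*Step 2: the overlap is small.* Let $\sigma^2=\sum_j\mathrm{Var}\,s_j$. Since $s_j$ has bounded range,

$$\frac{(E\sqrt{B_j})^2}{EB_j}=1-\frac{\mathrm{Var}\sqrt{B_j}}{EB_j}\le e^{-2c\,\mathrm{Var}\,s_j}.$$

From $k\le\min(B,\sqrt B)$ we obtain $Ek\le\min(\beta,\sqrt\beta\,e^{-c\sigma^2})$. Use the first bound if $c\sigma^2\le\log(1/\beta)$, and the second otherwise. This gives

$$(1+\sigma^2)\,Ek\le C\beta\log(e/\beta). \qquad [14]$$

*Step 3: $H$ varies slowly.* Let $A$ move from 1 to $A^*$. By Property 2, each of $\beta$, $A\beta$ and $|\delta|\beta$ is at most $2\bar a$ along this path. For $t\in I_i$ we have $Ek_t\le e^\Lambda Ek$. So we may suppose that $Ek_t\le1/2$ and $A\,Ek_t\le1/2$. In particular, $\delta+A\,Ew_t=1-A\,Ek_t\ge1/2$.

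Differentiating [8] gives

$$(\log\eta)'=\frac{E[w_tk_t\bar H]}{E[w_t\bar H]}-\frac{A\,E[w_tk_t]}{\delta+A\,Ew_t}. \qquad [15]$$

Both terms lie in $[0,1]$. Let $\varepsilon\le1$ be the maximum of $|(\log\eta)'(t)|$ over all $i$ and $t\in I_i$, and put $Z=C_1\varepsilon(1+\sigma^2)$. Then $Z$ is continuous in $A$ and vanishes at $A=1$. By [11] and Lemma 5,

$$e^{-Z}\le E[\chi\bar H]/E\chi\le e^{Z} \qquad [16]$$

for every attribute and every test function with $E\chi>0$.

Compare both terms of [15] with $E[w_tk_t]/Ew_t$, which is at most $2e^\Lambda Ek$. By [16], the first term differs from it by a factor between $e^{-2Z}$ and $e^{2Z}$. The second differs from it by the factor $1-\delta/(\delta+A\,Ew_t)$. With [14], this gives

$$Z\le\tau\,(e^{2Z}-1+2|\delta|),\qquad \tau=C_2\,\beta\log(e/\beta). \qquad [17]$$

For small $\bar a$, we claim that

$$8\tau u<\log(1+u)\qquad\text{for } 0<u\le u_0:=2\bar a/\beta. \qquad [18]$$

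By concavity it is enough to check $u=u_0$, and $u_0\ge1$. There the left side is $16C_2\bar a\,(\log u_0+\log(e/2\bar a))$, while the right side is at least $\max(\log u_0,\log2)$. This proves [18], and also that $\tau<1/8$.

For $A\neq1$ close to 1, $Z$ is small, and [17] gives $Z\le4\tau|\delta|<\frac12\log(1+|\delta|)$. If $Z$ reached $\frac12\log(1+|\delta|)$ later on the path, [17] would give $\log(1+|\delta|)\le6\tau|\delta|$, against [18]. Hence $e^Z<1+|\delta|$ at $A=A^*$.

By [16], the ratio $E[\chi\bar H]/E\chi$ is then greater than $1-\delta=A^*$ if $\delta>0$, and less than $1+|\delta|=A^*$ if $\delta<0$. In both cases $E[\chi\zeta]>0$, as required. □

### 4.3. *Large samples*

In practice, $P$ is replaced by the empirical distribution of the unlabeled sample. The distribution $p$ is replaced by the product of the empirical marginals of the positive sample.

**Property 3.** *Under the hypotheses of Theorem 1 or Theorem 2, fix an initial model as in Algorithm 1, and a neighborhood $N$ of $(\alpha,\pi)$. Almost surely, once both samples are large enough, all sufficiently late iterates of the empirical algorithm lie in $N$.*

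*Proof.* A maximizer of $L$ has $Q=P$, so it is stationary and equals $(\alpha,\pi)$. The likelihood is jointly upper semicontinuous in the model and in $(P,p)$, and the set of models is compact. So there is $\ell<L(\alpha,\pi)$ such that, for inputs close to $(P,p)$, every model with likelihood above $\ell$ lies in $N$.

The population run exceeds $\ell$ after finitely many steps. By continuity, so does the run for nearby inputs, and its likelihood never decreases afterwards. The strong law of large numbers concludes. □

## 5. Traps when the positive class is re-estimated

The usual semi-supervised EM also fits a product distribution $u$ for the positive class. With $n$ labeled positives per unlabeled example, its population objective is

$$L_n(a,u,q)=n\sum_xp\log u+\sum_xP\log\big(au+(1-a)q\big).$$

For binary attributes, identify $u_i,q_i,p_i$ with their means, and let $k=au/(au+(1-a)q)$. The update is

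$$a^+=\min(\bar a,E_Pk),\qquad u_i^+=\frac{np_i+E_P[kx^i]}{n+E_Pk},\qquad q_i^+=\frac{E_P[(1-k)x^i]}{E_P[1-k]}. \qquad [19]$$

**Theorem 3.** *Fix $n>0$ and $0<\alpha<\bar a\le1$. Take binary attributes with $p_i=3/4$ and $\pi_i=1/4$. For all large $m$, $L_n$ has a local maximum that is not global. Moreover, there is an open set of initial models from which [19] stays bounded away from the true model.*

*Proof.* Consider the model with

$$a=\min(\bar a,1-\alpha),\qquad q_i=\frac34,\qquad u_i=\frac{3n+1-\alpha}{4(n+1-\alpha)}\in\Big(\frac14,\frac34\Big).$$

At this model, the contribution of each attribute to $\log(u/q)$ has positive mean under $\pi$ and negative mean under $p$. Let $N$ be the set of admissible models whose coordinates are all within $\epsilon$ of it. For a small $\epsilon$ independent of $m$, the contributions are uniformly bounded on $N$, their means stay bounded away from zero, and $N$ excludes the true model.

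By Hoeffding's inequality, $E_pk$ and $E_\pi[1-k]$ are $O(e^{-cm})$, uniformly on $N$. So [19] maps $N$ to within $O(e^{-cm})$ of its center, in each coordinate. For large $m$, it maps $N$ into its relative interior, and a run started in $N$ never leaves.

The update does not decrease $L_n$. It therefore sends a maximizer of $L_n$ on $N$ to a maximizer in the relative interior, which is a local maximum. This maximum is not global, because $u\ne p$. □

**Remark:** These targets have $K=9$. If $\bar a\le c(9)$, Algorithm 1 converges globally on all of them, by Theorem 2(b). The algorithm of (Magnan, 2006) also counts the labeled examples in the update of the prior. This only changes the coordinate $a$ of the center of $N$, and the same trap occurs.

## 6. Conclusion

Positive examples can make the Naive Bayes likelihood easy to maximize, provided they are used to fix the positive class. With two attributes, or with rare positives as in Theorem 2, the true model is the only stationary model, and population EM reaches it from every interior start. This holds however weak or unevenly distributed the information in the attributes may be. When the same examples are treated as additional data, spurious maxima can remain.

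We have not settled the case of three or more attributes with an arbitrary prior. We conjecture that Algorithm 1 with $\bar a=1$ converges globally there too. By Property 1, it would suffice to prove [6] for every balanced system. Our results give no bound on the number of iterations or on the sample size, and we have not computed the constant $c(K)$.

## 7. References

Absil P.-A., Mahony R., Andrews B., « Convergence of the iterates of descent methods for analytic cost functions », *SIAM Journal on Optimization*, 16(2), 2005.

Balakrishnan S., Wainwright M. J., Yu B., « Statistical guarantees for the EM algorithm: from population to sample-based analysis », *The Annals of Statistics*, 45(1), 2017.

Barndorff-Nielsen O., *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

Birch M. W., « Maximum likelihood in three-way contingency tables », *Journal of the Royal Statistical Society B*, 25, 1963.

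Dagan Y., Daskalakis C., Kandiros A. V., « EM's convergence in Gaussian latent tree models », *COLT*, 2022.

Daskalakis C., Tzamos C., Zampetakis M., « Ten steps of EM suffice for mixtures of two Gaussians », *COLT*, 2017.

Daskalakis C., Tzamos C., Zampetakis M., « Bootstrapping EM via Power EM and convergence in the Naive Bayes model », *AISTATS*, 2018.

Dempster A. P., Laird N. M., Rubin D. B., « Maximum likelihood from incomplete data via the EM algorithm », *Journal of the Royal Statistical Society B*, 39, 1977.

« Global convergence of EM for univariate Gaussian mixtures with free weights », arXiv:2612.34252, 2026.

Hirose Y., Narahara A., Kanamori T., « Mixture proportion estimation and weakly-supervised kernel test for conditional independence », *AISTATS*, 2026.

Jin C., Zhang Y., Balakrishnan S., Wainwright M. J., Jordan M. I., « Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences », *NIPS*, 2016.

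Karlin S., *Total Positivity*, Stanford University Press, 1968.

Ledoux M., *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

Li C., Xu W., Sang P., « Identifiable learning from positive and unlabeled data via a block additive density ratio model », arXiv:2612.47769, 2026.

Lindsay B. G., Roeder K., « Uniqueness of estimation and identifiability in mixture models », *Canadian Journal of Statistics*, 21(2), 1993.

Łojasiewicz S., *Ensembles semi-analytiques*, IHÉS, 1965.

Magnan C. N., « Asymmetrical semi-supervised learning and prediction of disulfide connectivity in proteins », *Revue d'Intelligence Artificielle*, 20, p. 673-695, 2006.

Nigam K., McCallum A., Thrun S., Mitchell T., « Text classification from labeled and unlabeled documents using EM », *Machine Learning*, 39, 2000.

Sinkhorn R., « Diagonal equivalence to matrices with prescribed row and column sums », *American Mathematical Monthly*, 74(4), 1967.

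Ward G., Hastie T., Barry S., Elith J., Leathwick J. R., « Presence-only data and the EM algorithm », *Biometrics*, 65(2), 2009.

Xu J., Hsu D., Maleki A., « Global analysis of expectation maximization for mixtures of two Gaussians », *NIPS*, 2016.

Zhang G., Poupart P., Trimponias G., « Comparing EM with GD in mixture models of two components », *UAI*, 2019.
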